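# ScreenDebias: Debiasing for Recommendation with Less Uniform Data

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoDebias trains a recommender on $n$ biased interactions and uses $m$ uniformly collected ones to choose debiasing parameters from a meta model $\Phi$. Its generalization bound charges the uniform data $\sqrt{\log|\Phi|/m}$. This term is vacuous when every user has a parameter and there are more users than uniform ratings.

We replace $|\Phi|$ by a quantity that is never larger, the *ambiguity* of the meta model. It measures how many different recommenders the candidates can favor while all reproducing the known user-item distribution of the random logging policy. Our algorithm, *ScreenDebias*, satisfies the AutoDebias bounds up to constants, and it removes the user and item parameters of the linear reweighting model from the uniform-data term. For every finite meta model, the logarithm of the ambiguity characterizes the necessary amount of uniform data, up to the dependence on accuracy. We also determine the minimax rate up to constants, including inductive bias. Finally, we give problems on which AutoDebias has constant excess risk while ScreenDebias has excess risk $O(m^{-1/2})$.

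## 1 Introduction

Logged feedback reflects what a system displayed and what users chose to rate. Reweighting and imputation can correct this distortion, but the right weights and pseudo-labels are unknown. AutoDebias, due to Chen et al. [1], learns them from a small uniform dataset. For a recommender class $\mathbb F$ and a meta model $\Phi$ containing the ideal parameters, its main result (Lemma 3 of [1]) bounds the excess risk, with probability $1-\eta$, by

$$O\left(\sqrt{\frac{S\log(|\mathbb F|/\eta)}{n}}+\sqrt{\frac{\log(|\Phi|/\eta)}{m}}\right), \tag{1}$$

where $S$ is the mean-square weight. Lemma 4 of [1] adds a term for inductive bias. Related analyses replace $\log|\Phi|$ by a VC dimension [2] or by the number of mixture weights [3], and the latter dependence is necessary in the worst case [3]. These results share two limitations.

- **Paying for every parameter.** The linear reweighting model of [1] has a coefficient for each user and each item. On Yahoo!R3 this gives 16,400 coefficients for 2,700 uniform ratings.
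- **Lacking a converse for a given meta model.** A worst-case lower bound does not say how much uniform data a particular $\Phi$ needs.

Our starting point is that the platform knows its own random logging policy. A correct debiasing parameter must reproduce that policy's distribution over user-item pairs, and this condition involves no uniform feedback. Sparse training data cannot verify it pair by pair. We show that the data can nevertheless produce a single surrogate distribution under which every correct candidate remains nearly correct. The uniform data then only has to separate the candidates that fit this surrogate.

The closest earlier idea comes from nonignorable missing data. There the covariate part of a propensity model is profiled out, leaving a low-dimensional tilt to estimate [4, 5]. Those results concern asymptotic mean estimation in specific models. Ours are finite-sample learning bounds for arbitrary finite meta models, with lower bounds.

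Our contributions are the following.

- A generalization bound whose uniform-data term depends on the ambiguity of $\Phi$ instead of its size (Theorem 1).
- A converse for every pair $(\mathbb F,\Phi)$ (Theorem 2), and the minimax rate in all parameters (Theorem 3).
- A proof that the bi-level rule of AutoDebias does not attain the new bound, even with unlimited training data (Theorem 4).

## 2 Preliminary

### 2.1 Task Formulation

Let $\mathcal X=\mathcal U\times\mathcal I$ be the set of user-item pairs, $\mathcal R$ the set of feedback values, and $\mathcal Z=\mathcal X\times\mathcal R$. All three are finite.

| Notation | Meaning |
|---|---|
| $D_T=(z_1,\dots,z_n)$ | i.i.d. training data from an unknown distribution $p_T$ |
| $D_U$ | $m$ i.i.d. entries from the unbiased distribution $p_U$, independent of $D_T$ |
| $q$ | the known marginal of $p_U$ on $\mathcal X$, usually uniform |
| $\delta$ | the loss, scaled to lie in $[0,1]$ |
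| $L(f)$, $\hat L_U(f)$ | the risk $\mathbb E_{p_U}\delta(f(x),r)$ and its empirical value on $D_U$ |
| $\mathcal E(f)$ | $L(f)-L(f^*)$, where $f^*$ minimizes $L$ over $\mathbb F$ |

A debiasing parameter is a triple $\phi=(w,v,y)$ of training weights $w(x,r)\ge0$, imputation weights $v(x)\ge0$ and pseudo-labels $y(x)$. These are $w^{(1)}$, $w^{(2)}$ and $m$ in [1]. The classes $\mathbb F$ and $\Phi$ are finite and fixed in advance.

A *setting* consists of the spaces, $\delta$, $q$, $\mathbb F$ and $\Phi$. A *problem* is a pair $(p_T,p_U)$. A *learner* is a randomized rule that knows the setting and maps data to an element of $\mathbb F$. We write $C$ for universal constants and $\lesssim$ for inequality up to such a constant.

### 2.2 Quality of a Debiasing Parameter

Under a training distribution $p$, the expected debiased risk is

$$L_p(f|\phi)=\sum_{x,r}p(x,r)w(x,r)\delta(f(x),r)+\sum_x v(x)\delta(f(x),y(x)).$$

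This integrates the loss against a measure $Q_{p,\phi}$, which puts mass $p(x,r)w(x,r)$ on $(x,r)$ and a further mass $v(x)$ on $(x,y(x))$. The *marginal mismatch* of this measure is

$$c(p,\phi)=\sum_x\Big|\sum_r p(x,r)w(x,r)+v(x)-q(x)\Big|.$$

We describe $\phi$ by its mismatch $c_\phi=c(p_T,\phi)$, its mean-square weight $S_\phi=\mathbb E_{p_T}w^2$, and its bias

$$b_\phi=\max_{f,f'\in\mathbb F}\big|L(f)-L(f')-L_{p_T}(f|\phi)+L_{p_T}(f'|\phi)\big|.$$

Chen et al. compute $S$ on the sample. We use the population value throughout, also in (1), because a sample can miss a rare entry of large weight.

The ideal parameter $\phi^*$ of [1, Eq. (6)] has $w^*=p_U/p_T$ on the support of $p_T$, and $v^*(x)=\sum_r p_U(x,r)\mathbf 1[p_T(x,r)=0]$. Hence $c_{\phi^*}=0$, and its unbiasedness gives $b_{\phi^*}=0$.

For a general $\phi$, the inductive bias terms of [1] are

$$\Delta_{(1)}=\mathbb E_{p_T}|w-w^*|,\qquad \Delta_{(2)}=\sum_x|v-v^*|,\qquad \Delta_m=\sum_x v^*|y-y^*|.$$

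The triangle inequality gives $c_\phi\le\Delta_{(1)}+\Delta_{(2)}$. If $\delta$ is $\rho_d$-Lipschitz in the label, it also gives $b_\phi\le\Delta_{(1)}+\Delta_{(2)}+2\rho_d\Delta_m$. Bounds in terms of $b_\phi$ and $c_\phi$ therefore cover both lemmas of [1].

## 3 Ambiguity of a Meta Model

### 3.1 Ambiguity and Width

Let $G_\epsilon(p,\phi)$ be the set of models that minimize $L_p(\cdot|\phi)$ over $\mathbb F$ up to $\epsilon$. For a set $\Psi$ of parameters, let $N_\epsilon(p,\Psi)$ be the least $N\ge1$ for which some distribution $\mu$ on $\mathbb F$ satisfies

$$\mu(G_\epsilon(p,\phi))\ge 1/N\qquad\text{for all }\phi\in\Psi. \tag{2}$$

This is a fractional covering number in the sense of [6].

**Definition 1 (Ambiguity).** With the maximum taken over all distributions $p$ on $\mathcal Z$,

$$A_\Phi(\tau,\epsilon)=\max_p N_\epsilon\big(p,\{\phi\in\Phi:c(p,\phi)\le\tau\}\big).$$

The ambiguity is nondecreasing in $\tau$, nonincreasing in $\epsilon$, and at most $\min\{|\Phi|,|\mathbb F|\}$. It has a simple combinatorial upper bound.

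Say that $\phi$ *lies below* $\phi'$ at $x$ if $w(x,r)\le w'(x,r)$ for all $r$, $v(x)\le v'(x)$, and either $v(x)=0$ or $y(x)=y'(x)$. Two parameters *cross* if at some $x$ neither lies below the other. For parameters that do not cross, the direction of the comparison may still vary with $x$.

**Definition 2 (Width).** The width $\omega(\Phi)$ is the largest size of a pairwise crossing subset of $\Phi$.

For $B\in(0,\infty]$, write $\phi^B=(\min\{w,B\},v,y)$ and $\Phi^B=\{\phi^B:\phi\in\Phi\}$.

**Lemma 1 (Width bounds ambiguity).** *For all $B$ and all $\tau\ge0$, we have $A_{\Phi^B}(\tau,2\tau)\le\omega(\Phi)$.*

*Proof.* Clipping creates no crossings, so it suffices to treat $B=\infty$. Fix $p$, and take a maximal pairwise crossing subset $\Psi_0$ of $\Psi=\{\phi:c(p,\phi)\le\tau\}$. Each $\phi\in\Psi$ fails to cross some $\phi'\in\Psi_0$.

At each $x$, the measure $Q_{p,\phi}(x,\cdot)-Q_{p,\phi'}(x,\cdot)$ then has a single sign. The $\ell_1$ distance between the two measures therefore equals the distance between their marginals on $\mathcal X$, which is at most $2\tau$.

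Loss differences lie in $[-1,1]$, so a minimizer of $L_p(\cdot|\phi')$ belongs to $G_{2\tau}(p,\phi)$. Take $\mu$ uniform on one minimizer for each element of $\Psi_0$. ∎

### 3.2 Link to Existing Meta Models

**Selection and exposure bias.** Suppose $w(x,r)=H_\beta(\alpha(x),r)$, with $H_\beta$ nondecreasing in its first argument. The score $\alpha$ ranges over any finite function class, and $\beta$ ranges over a finite set that also determines $(v,y)$. Parameters sharing $\beta$ never cross, so $\omega(\Phi)$ is at most the number of values of $\beta$.

This covers the reweighting model $w=\exp(\alpha_u+\alpha_i+\beta_r)$ of [1]. With fixed imputation and $J$ grid values per coefficient,

$$\log\omega(\Phi)\le|\mathcal R|\log J, \tag{3}$$

whereas $\log|\Phi|$ has order $(|\mathcal U|+|\mathcal I|+|\mathcal R|)\log J$.

**Unexposed pairs.** Let each candidate also declare some pairs unexposed. On those pairs set $v=q$ and let $w$ equal the largest weight in the class. Elsewhere set $v=0$. If $\beta$ determines $y$, parameters sharing $\beta$ still do not cross. An unknown exposure region thus adds nothing to the width bound.

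**Crossing without ambiguity.** Take $\mathcal R=\{\pm1\}$, $v=0$ and $w=e^{\beta r}$. Any two candidates cross, so $\omega(\Phi)=|\Phi|$. However, $c(p,\phi)=0$ forces $\mathbb E_p e^{\beta r}=1$, which has at most two solutions. Hence $A_\Phi(0,0)\le2$.

**User-specific imputation.** Some user parameters are costly. Take uniform $q$, $\mathcal R=\{\pm1\}$, $\delta(t,r)=|t-r|/2$, and models $f_\sigma(u,i)=\sigma_u$ for $\sigma\in\{\pm1\}^{\mathcal U}$. Consider the candidates $w=(2+\sigma_u)/4$, $v=q(2-\sigma_u)/4$, $y=-1$.

All of them have zero mismatch under the positive-only distribution $p(x,1)=q(x)$. A model is $1/8$-optimal for candidate $\sigma$ only if it agrees with $\sigma$ on at least three quarters of the users. Averaging (2) over $\sigma$ and applying Hoeffding's inequality gives $A_\Phi(0,1/8)\ge e^{|\mathcal U|/8}$. By Theorem 2 below, every learner then needs $\Omega(|\mathcal U|)$ uniform ratings.

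## 4 ScreenDebias Algorithm

**Surrogate learner.** This subroutine receives $D_T$, a level $B$, and convex functions $\psi_1,\dots,\psi_K:\mathbb R^{\mathcal Z}\to\mathbb R$. Each $\psi_j$ has an *envelope* $w_j:\mathcal Z\to[0,B]$, meaning that

$$|\psi_j(p)-\psi_j(p')|\le\sum_z w_j(z)|p(z)-p'(z)|.$$

Set $\lambda=1/(10B)$ and $V_{j,1}=1$. For $t=1,\dots,n$:

1. Choose a distribution $p_t$ minimizing $\sum_jV_{j,t}\big[\psi_j(p)+4\lambda\langle p,w_j^2\rangle\big]$.
2. Choose subgradients $g_{j,t}\in\partial\psi_j(p_t)$ such that the functions $h_{j,t}=\lambda g_{j,t}+4\lambda^2w_j^2$ satisfy
$$\sum_jV_{j,t}\big(\langle p_t,h_{j,t}\rangle-h_{j,t}(z)\big)\le0\qquad\text{for all }z. \tag{4}$$
3. Read $z_t$ and set $V_{j,t+1}=V_{j,t}\big(1+\langle p_t,h_{j,t}\rangle-h_{j,t}(z_t)\big)$.

The output is $\hat p=\frac1n\sum_tp_t$. Inequality (4) is the first-order optimality condition for step 1, so the subgradients exist by the subdifferential sum rule.

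This scheme adapts the prediction market of Appel and Kosoy [7] and the multiplicative-weights method of Kale, Shaeiri and Talwar [8]. The term in $w_j^2$ gives the dependence on second moments that importance weights require.

**Model learning.** Let $\Lambda=\log(9|\mathbb F||\Phi|/\eta)$, and let $\Gamma$ be the set of positive integer multiples of $1/\sqrt m$.

- **Building surrogates.** For each $\gamma\in\Gamma$, put $B=B_\gamma=n\gamma/(4\Lambda)$. Run the surrogate learner on the functions $p\mapsto c(p,\phi^B)$ and $p\mapsto\pm L_p(f|\phi^B)$, for all $\phi$ and $f$, with envelopes $\min\{w,B\}$. Call the output $\hat p_\gamma$.
- **Screening.** For $\gamma,\epsilon\in\Gamma$ and each integer $s\ge1$, sort $\Phi^{B_\gamma}$ by increasing $c(\hat p_\gamma,\cdot)$. Take the longest initial segment $\Psi$ with $N_\epsilon(\hat p_\gamma,\Psi)\le e^s$. Draw a list of $\ell_s=\lceil e^s\log(3/\eta)\rceil$ models independently from the corresponding distribution in (2). Give this list the penalty
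$$\mathrm{pen}(\gamma,\epsilon,s)=\sqrt{\frac{\log(12\ell_s/\eta)+s+\sqrt m(\gamma+\epsilon)}{2m}}.$$
Add $\mathbb F$ as one more list, with penalty $\sqrt{\log(12|\mathbb F|/\eta)/(2m)}$.
- **Selecting.** Return the listed model $\hat f$ that minimizes $\hat L_U$ plus the penalty of its list.

A list whose penalty exceeds that of $\mathbb F$ by more than one is never selected, so only finitely many lists need to be built. The algorithm does not need to know $S_\phi$, $b_\phi$ or $c_\phi$.

## 5 Theoretical Analysis

We consider three questions. (1) How well does ScreenDebias generalize? (2) Can another learner use less data? (3) Does AutoDebias already achieve the same guarantee?

**Addressing question (1).** The surrogate need not be close to $p_T$. We only need it to do almost as well as $p_T$ on each of the given functions.

**Lemma 2 (Surrogate guarantee).** *With probability at least $1-\eta$, for every $j$,*

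$$\psi_j(\hat p)\le\psi_j(p_T)+\frac{1.2\,\mathbb E_{p_T}w_j^2}{B}+\frac{20B\log(K/\eta)}{n}.$$

*Proof.* Fix $j$, omit it from $g$ and $h$, and write $\bar w=\lambda w_j\le0.1$. The envelope condition gives $|g_t|\le w_j$. Hence $|h_t|\le1.4\bar w\le0.14$ and $2h_t^2\le4\bar w^2$. All weights $V$ stay positive, and by (4) their sum never increases. Thus $V_{j,n+1}\le K$.

Put $\xi=\langle p_t,h_t\rangle-h_t(z_t)$. Since $|\xi|\le1/2$, we have $\log(1+\xi)\ge\xi-\xi^2$. Also $\xi^2\le2\langle p_t,h_t^2\rangle+2h_t(z_t)^2$. Therefore

$$\log(1+\xi)\ge\langle p_t,h_t-2h_t^2\rangle-(h_t+2h_t^2)(z_t)\ge\lambda\langle p_t,g_t\rangle-Y_t,$$

where $Y_t=\lambda g_t(z_t)+8\bar w(z_t)^2$. Summing over $t$ gives

$$\lambda\sum_t\langle p_t,g_t\rangle\le\log K+\sum_tY_t. \tag{5}$$

The function $g_t$ is chosen before $z_t$ is read, and $|Y_t|\le1.8\bar w(z_t)\le1$. Using $e^Y\le1+Y+Y^2$,

$$\mathbb E[e^{Y_t}\mid z_1,\dots,z_{t-1}]\le\exp\big(\lambda\langle p_T,g_t\rangle+12\,\mathbb E_{p_T}\bar w^2\big).$$

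Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\eta/K$,

$$\sum_tY_t\le\lambda\sum_t\langle p_T,g_t\rangle+12n\,\mathbb E_{p_T}\bar w^2+\log(K/\eta). \tag{6}$$

By convexity, $\psi_j(\hat p)-\psi_j(p_T)\le\frac1n\sum_t\langle p_t-p_T,g_t\rangle$. Combine this with (5) and (6), substitute $\lambda=1/(10B)$, and take a union bound over $j$. ∎

**Theorem 1 (Generalization error bound of ScreenDebias).** *Fix any $\phi\in\Phi$, any $\epsilon\ge0$, and any $\gamma\in\Gamma$ with $\gamma\ge\sqrt{S_\phi\Lambda/n}$. Let $B=B_\gamma$ and $A=A_{\Phi^B}(c_\phi+11\gamma,\epsilon)$. With probability at least $1-\eta$,*

$$\mathcal E(\hat f)\le\min\left\{b_\phi+2\epsilon+25\gamma+2\sqrt{\frac{\log(24A/\eta)}{m}},\ \sqrt{\frac{2\log(12|\mathbb F|/\eta)}{m}}\right\}.$$

*Proof.* We allow failure probability $\eta/3$ in each stage.

*Surrogate.* There are $K\le3|\mathbb F||\Phi|$ functions, so $\log(3K/\eta)\le\Lambda$. We have $S_\phi/B\le4\gamma$ and $B\Lambda/n=\gamma/4$. The error in Lemma 2 is therefore at most $9.8\gamma$ for the functions attached to $\phi$. Clipping changes their values at $p_T$ by at most $\mathbb E_{p_T}(w-B)_+\le S_\phi/(4B)\le\gamma$. Consequently,

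$$c(\hat p_\gamma,\phi^B)\le c_\phi+11\gamma,\qquad \max_f\big|L_{\hat p_\gamma}(f|\phi^B)-L_{p_T}(f|\phi)\big|\le11\gamma. \tag{7}$$

*Screening.* Let $\epsilon'$ be the least element of $\Gamma$ that is at least $\epsilon$, so that $\epsilon'\le\epsilon+\gamma$. Let $s=\lfloor\log A\rfloor+1$.

The parameters with mismatch at most $c_\phi+11\gamma$ under $\hat p_\gamma$ form an initial segment. By (7), this segment contains $\phi^B$. By Definition 1, its covering number $N_{\epsilon'}$ is at most $A\le e^s$. It is thus contained in the segment selected for $(\gamma,\epsilon',s)$.

The corresponding list misses $G_{\epsilon'}(\hat p_\gamma,\phi^B)$ with probability at most $(1-e^{-s})^{\ell_s}\le\eta/3$. Otherwise, by (7), it contains a model $f'$ with

$$\mathcal E(f')\le b_\phi+22\gamma+\epsilon'. \tag{8}$$

*Selection.* The lists are independent of $D_U$. By Hoeffding's inequality, the probability that $|\hat L_U-L|$ exceeds the penalty for some listed model is at most

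$$\frac\eta6+\frac\eta6\sum_{j,j',s'\ge1}e^{-j-j'-s'}\le\frac\eta3.$$

Outside this event, $L(\hat f)$ is at most the risk of any listed model plus twice its penalty. The list $\mathbb F$ gives the second bound of the theorem.

For the first bound, use $\ell_s\le6e^s/\eta$, $e^s\le eA$ and $\gamma+\epsilon'\ge2/\sqrt m$. These give

$$2\,\mathrm{pen}(\gamma,\epsilon',s)\le2\sqrt{\log(24A/\eta)/m}+\gamma+\epsilon'.$$

Adding this to (8) completes the proof. ∎

**Corollary 1.** *Let $\eta\le1/2$ and $\phi\in\Phi$. Each of the following holds with probability at least $1-\eta$:*

$$\mathcal E(\hat f)\lesssim b_\phi+\sqrt{\frac{S_\phi\log(|\mathbb F|/\eta)}{n}}+\sqrt{\frac{\log(|\Phi|/\eta)}{m}}, \tag{9}$$

$$\mathcal E(\hat f)\lesssim\min\left\{b_\phi+c_\phi+\sqrt{\frac{S_\phi\Lambda}{n}}+\sqrt{\frac{\log(\omega(\Phi)/\eta)}{m}},\ \sqrt{\frac{\log(|\mathbb F|/\eta)}{m}}\right\}. \tag{10}$$

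*Proof.* The least admissible $\gamma$ is at most $\sqrt{S_\phi\Lambda/n}+1/\sqrt m$. For (9) when $|\Phi|\le|\mathbb F|$, take $\epsilon=0$ and use $A\le|\Phi|$. When $|\Phi|>|\mathbb F|$, use the second bound of Theorem 1. For (10), take $\epsilon=2(c_\phi+11\gamma)$ and apply Lemma 1. ∎

Bound (9) recovers both guarantees of [1] up to constants, with no condition on $c_\phi$. Bound (10) moves $\log|\Phi|$ from the uniform data to the training data. When $|\Phi|\le|\mathbb F|$, this changes the training term by only a constant factor. For the linear reweighting model, (3) makes the uniform-data term independent of the numbers of users and items.

**Addressing question (2).** In a fixed setting, let $\mathcal P(\tau)$ be the set of problems for which some $\phi\in\Phi$ has $b_\phi\le\tau$ and $c_\phi\le\tau$.

Call a pseudo-label $y$ *representable* if there is a distribution $\nu_y$ on $\mathcal R$ such that $\mathbb E_{r\sim\nu_y}\delta(t,r)-\delta(t,y)$ does not depend on the prediction $t$. This is the role that pseudo-labels play in [1]. It holds for any loss when $y\in\mathcal R$, and for squared loss and cross-entropy when $y$ lies in the convex hull of $\mathcal R$.

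**Theorem 2 (Uniform data needed by a given meta model).** *Fix any setting, $\tau\in[0,1]$ and $\epsilon\ge0$.*

*(a) Suppose all training weights are at most $W$. Let $\zeta\in(0,1]$ and $\eta=1/2$. If*

$$n\ge CW\Lambda/\zeta^2\qquad\text{and}\qquad m\ge C\log\big(2A_\Phi(\tau+\zeta,\epsilon)\big)/\zeta^2,$$

*then ScreenDebias has excess risk at most $\tau+2\epsilon+\zeta$ with probability at least $1/2$, on every problem in $\mathcal P(\tau)$.*

*(b) Suppose all pseudo-labels are representable. If some learner has excess risk at most $\epsilon$ with probability at least $1/2$ on every problem in $\mathcal P(\tau)$, then*

$$m\log|\mathcal R|\ge\log\big(A_\Phi(\tau,\epsilon+\tau)/2\big).$$

*This holds even if the learner is given $p_T$ exactly.*

*Proof.* (a) Let $\phi$ witness membership in $\mathcal P(\tau)$. Then $S_\phi\le W\,\mathbb E_{p_T}w\le W(1+\tau)\le2W$. For large $C$ there is $\gamma\in\Gamma\cap[\zeta/100,\zeta/50]$, and it satisfies $\gamma^2\ge S_\phi\Lambda/n$ and $B_\gamma\ge W$. Clipping is inactive, and Theorem 1 gives the claim.

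(b) Fix a distribution $p$ and a parameter $\phi$ with $c(p,\phi)\le\tau$. The measure

$$\tilde Q(x,r)=p(x,r)w(x,r)+v(x)\nu_{y(x)}(r)$$

gives the same risk differences as $L_p(\cdot|\phi)$. Rescale each row $\tilde Q(x,\cdot)$ to have mass $q(x)$, filling zero rows arbitrarily. The result is a distribution $p_U^\phi$ with marginal $q$ and $\|p_U^\phi-\tilde Q\|_1=c(p,\phi)\le\tau$. Hence $(p,p_U^\phi)\in\mathcal P(\tau)$, and every $\epsilon$-optimal model for this problem lies in $G_{\epsilon+\tau}(p,\phi)$.

Now run the learner with training distribution $p$ and artificial uniform data drawn from $q(x)/|\mathcal R|$. Let $\mu$ be the law of its output, which does not depend on $\phi$. Since $p_U^\phi(x,r)\le q(x)$, a change of measure gives

$$1/2\le|\mathcal R|^m\mu\big(G_{\epsilon+\tau}(p,\phi)\big).$$

So $\mu$ satisfies (2) with $N=2|\mathcal R|^m$. Maximizing over $p$ proves the claim. ∎

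The log-ambiguity is thus necessary and sufficient for each meta model, up to the stated changes of tolerance and a factor of order $\zeta^{-2}\log|\mathcal R|$. Over all meta models of a given size and width, the bounds match up to constants.

**Theorem 3 (Minimax rate).** *Let $n,m,d\ge1$ and $k\ge a\ge1$ be integers, and let $S\ge2$ and $\Delta\ge0$. Consider settings with $|\mathbb F|\le2^d$, $|\Phi|\le2^k$ and $\omega(\Phi)\le2^a$. Consider problems in which some $\phi\in\Phi$ has $S_\phi\le S$ and $b_\phi,c_\phi\le\Delta$. Put*

$$R^*=\min\left\{1,\ \sqrt{\frac dm},\ \Delta+\sqrt{\frac{S(d+k)}{n}}+\sqrt{\frac am}\right\}.$$

*ScreenDebias with $\eta=0.1$ has excess risk at most $CR^*$ with probability at least $0.9$. Conversely, there is such a setting, with uniform $q$, in which every learner has excess risk at least $R^*/C$ with probability at least $1/4$ on some such problem.*

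*Proof.* The upper bound is (10). For the lower bound, let $R_1,\dots,R_4$ be the four numbers

$$\Delta,\qquad\sqrt{a/m},\qquad\sqrt{Sd/n},\qquad\sqrt{Sk/n},$$

each capped at $\min\{1,\sqrt{d/m}\}$. Their sum is at least $R^*$, so it suffices to prove a lower bound of order $R_l$ for each $l$. For $l=4$ we may assume $k\ge d$, since otherwise $R_4\le R_3$. In case $l$, put $\theta=R_l/20$.

*Common construction.* Use $D$ users, where $D=\min\{a,d\}$ in case 2 and $D=d$ otherwise. Cases 1 to 3 use a single item. Take $\mathcal R=\{-1,0,1\}$, $\delta(t,r)=|t-r|/2$, and the models $f_\sigma(u,i)=\sigma_u$ for $\sigma\in\{\pm1\}^D$. The unbiased distributions are

$$p_U^\sigma(u,i,r)=q(u,i)(1+\theta\sigma_ur)/2,\qquad r=\pm1,$$

with no mass on $r=0$. The excess risk of a model is $\theta$ times its fraction of wrong signs.

Put $\pi=2/S$. Every training distribution has mass $(1-\pi)q(x)$ at $(x,0)$. Every candidate has $v=0$ and $w(x,0)=0$. For $r=\pm1$, the four cases are as follows.

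1. Take $p_T=\pi q/2$ and the single candidate $w=1/\pi$. Then $c_\phi=0$, $b_\phi=\theta\le\Delta$ and $S_\phi=1/\pi\le S$.
2. Take $p_T=\pi q/2$ and the $2^D\le2^a$ candidates $w=(1+\theta\sigma_ur)/\pi$.
3. Take $p_T=\pi p_U^\sigma$ and the single candidate $w=1/\pi$.
4. Let $M=2^{\lfloor k/d\rfloor}-1$. Items are vectors $i\in\{\pm1\}^M$, with the convention $i_0=0$. User $u$ has a hidden index $j_u\in\{0,\dots,M\}$, and $\sigma_u=-1$ exactly when $j_u=0$. For each index vector take
$$p_T(u,i,r)=\frac{\pi q(u,i)}{2}(1+3\theta i_{j_u}),\qquad w(u,i,r)=\frac{1+\theta\sigma_ur}{\pi(1+3\theta i_{j_u})}.$$

In case 4 there are $(M+1)^d\le2^k$ candidates. At any pair, $\pi w$ is one of the three functions

$$\frac{1+\theta r}{1+3\theta}\le1-\theta r\le\frac{1+\theta r}{1-3\theta}\qquad(r=\pm1),$$

so $\omega(\Phi)=1$. In cases 2 to 4 the correct candidate satisfies $wp_T=p_U^\sigma$ and $w\le2/\pi$. Thus $b_\phi=c_\phi=0$ and $S_\phi=\mathbb E_{p_U^\sigma}w\le S$.

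*Testing one sign.* Draw $\sigma$ uniformly. In case 4, draw $j_u$ uniformly from $\{1,\dots,M\}$ when $\sigma_u=1$, independently across users. Fix $u$ and condition on the parameters of all other users. We bound the $\chi^2$ divergence of the data law given $\sigma_u=1$ from the data law given $\sigma_u=-1$.

One uniform entry has divergence $4\theta^2/(D(1-\theta^2))\le5\theta^2/D$. Hence $D_U$ has $1+\chi^2\le e^{5m\theta^2/D}\le5/4$.

The training data has zero divergence in cases 1 and 2. In case 3 it has $1+\chi^2\le e^{5n\pi\theta^2/d}\le5/4$.

In case 4, the likelihood ratio of one training entry under index $j$ is $1+3\theta i_j\mathbf 1[\text{user}=u,\ r\ne0]$. Under the reference law, the indicated event has probability $\pi/d$, and on that event the coordinates of $i$ are independent uniform signs. Expanding the square of the mixture likelihood ratio gives

$$\chi^2=\frac{(1+9\pi\theta^2/d)^n-1}{M}\le\frac{(1+M)^{1/4}-1}{M}\le\frac14.$$

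Here we used $9n\pi\theta^2/d\le0.045\,k/d\le0.09\lfloor k/d\rfloor\le\frac14\log(1+M)$.

Given $\sigma_u$, the two datasets are independent, because $p_U^\sigma$ depends only on $\sigma$. Their joint divergence is therefore at most $(5/4)^2-1=9/16$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le3/8$, so every learner gets $\sigma_u$ wrong with probability at least $5/16$.

The fraction of wrong signs thus has mean at least $5/16$, and it is at least $1/16$ with probability at least $1/4$. The same probability bound holds for some problem in the support of the prior. On that event the excess risk is at least $\theta/16$. ∎

Case 4 shows that the term $\log|\Phi|$ cannot be dropped from the training part of (10), even at width one.

**Addressing question (3).** AutoDebias minimizes the debiased empirical risk for each $\phi$, then selects among the resulting models by $\hat L_U$. The loss in (1) is a property of this rule, so a finer analysis cannot remove it.

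**Theorem 4 (Suboptimality of bi-level selection).** *For all $m\ge D\ge2$ there is a problem with $|\mathbb F|=|\Phi|=2^D$, $\phi^*\in\Phi$, $S_{\phi^*}=1$ and $\omega(\Phi)=1$, in which the weights depend only on the user and*

$$\liminf_{n\to\infty}\mathbb E\,\mathcal E(\hat f_{\mathrm{AutoDebias}})\ge\frac1{48}\sqrt{\frac Dm}.$$

*Proof.* Put $\theta=\frac14\sqrt{D/m}$. There is one item, and there are $D$ groups of two users, with $q$ uniform. In each group the first user always rates $+1$. The second rates $+1$ with probability $\theta$ and $-1$ otherwise. Let $p_T=p_U$.

A model predicts one sign per group, with loss $|t-r|/2$. Its excess risk is $\theta$ times its fraction of negative predictions. A candidate has $v=0$, gives each first user weight $1$, and gives each second user weight $1$ or $3$. No two candidates cross, and $w\equiv1$ is ideal.

With weight $1$, the population minimizer in a group is $+1$. With weight $3$ it is $-1$, because $1+3\theta<3(1-\theta)$. As $n\to\infty$, the base learners therefore produce all of $\mathbb F$ with probability tending to one. AutoDebias then predicts $-1$ in every group whose uniform ratings have a negative sum $T$.

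This sum has $m$ independent terms, equal to $\pm1$ with probabilities $(1\pm\theta)/(2D)$ and to zero otherwise. If $\theta$ is replaced by zero, $T$ is symmetric, and it is nonzero whenever the number of nonzero terms is odd. In that case

$$\Pr(T<0)\ge\frac{1-(1-2/D)^m}{4}\ge\frac{1-e^{-2}}4>0.216.$$

Restoring $\theta$ changes this probability by at most

$$\tfrac12\sqrt{(1+\theta^2/D)^m-1}\le\tfrac12\sqrt{e^{1/16}-1}<0.128.$$

Each group is thus wrong with limiting probability at least $1/12$, which gives expected excess risk at least $\theta/12$. ∎

At $D=m$, AutoDebias has constant excess risk with unlimited training data. On the same problem, (10) gives ScreenDebias excess risk $O(\sqrt{\log(1/\eta)/m})$ once $n\ge m^2$.

## 6 Related Work

**Debiasing with uniform data.** Schnabel et al. [9] analyzed propensity-weighted recommendation. Chen et al. [1] and Xiao, Chen and Wang [2] bounded the error of learning weights from uniform data. Mansour et al. [3] proved nearly matching bounds for selecting a mixture of sources. In [1–3], the term for the unbiased sample grows with the complexity of the whole weight class. Hanneke and Kpotufe [10] used unlabeled target data to choose among reweightings, with guarantees stated through transfer exponents.

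**Using a known marginal.** Profiling out the covariate part of a selection model appears in Kim and Yu [4] and, recently, in Lee, Morikawa and Kim [5]. Balancing weights toward the uniform design has been used in matrix completion [11]. Ambiguity measures what the marginal constraint leaves undetermined for a general meta model.

**Proof techniques.** The idea of a surrogate that does as well as the truth on finitely many distances is due to Bousquet, Kane and Moran [12]. Lemma 2 is a second-moment variant of the online constructions in [7, 8], and it uses the multiplicative update of [13]. Fractional covers were used to characterize learnability in [6]. The change of measure in Theorem 2(b) follows the label-counting argument of Benedek and Itai [14]. Theorem 3 uses Assouad's method and the standard $\chi^2$ calculation for mixtures [15].

## 7 Conclusion and Future Work

The uniform data needed for debiasing is governed by the ambiguity of the meta model. The rest of its complexity can be charged to the biased data. ScreenDebias attains the resulting minimax rate, while bi-level selection does not.

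Our results are statistical: the algorithm enumerates $\mathbb F$ and $\Phi$, and we have not evaluated it empirically. An efficient version for matrix factorization remains open. So does the exact dependence on accuracy for each individual meta model, where the two parts of Theorem 2 leave a gap.
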